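# Multiserver-Job Mean Waiting Time at Every Load, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean response time in the multiserver-job (MSJ) queue under first-come first-served (FCFS) service is understood in heavy traffic, for phase-type durations. That analysis leaves a workload-dependent additive error, which can be as large as the main term at moderate load.

We give an explicit formula that determines mean waiting time up to a constant factor at every stable load. It covers Poisson arrivals and any joint distribution of server need and duration with finite mean. The factor depends only on the number of servers $k$ and a regularity parameter $\delta$. This parameter measures how common the widest jobs are, and how much throughput falls when one job's servers are taken away. Every workload has a $\delta>0$ that works at all loads. For the M/G/$k$ queue, $\delta=1/(4k)$ always works, so the factor depends on $k$ alone.

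The formula uses the throughput of the saturated system on each number of servers from $1$ to $k$. It yields a necessary and sufficient condition for finite mean response time, for every workload and every stable load.

## 1. Introduction

A job in a computing cluster typically holds several servers at once. Under FCFS, a job that does not fit blocks everything behind it, so servers can be idle while jobs wait.

**Heavy traffic:** Grosof, Hong, Harchol-Balter and Scheller-Wolf [1] analyzed this system with their RESET and MARC techniques. For phase-type durations, they showed that mean response time is
$$\mathbb E[T]=\frac{1+\Delta}{\lambda^*-\lambda}+O(1).$$
The stability threshold $\lambda^*$ and the constant $\Delta$ both come from the *saturated system*, in which jobs are always available.

**Moderate load:** The $O(1)$ term depends on the workload, and cluster workloads are extremely variable [18]. Even when each job needs one server, mean waiting time at moderate load can be finite although the durations have infinite variance [16]. The heavy-traffic term, which grows with the variance, then says little.

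**Why moderate load is hard:** A few very long jobs can hold some servers for a long time, leaving a smaller cluster for everyone else. If the smaller cluster is overloaded, the backlog grows linearly. If it is close to critically loaded, the backlog grows through fluctuations, to which jobs of all sizes contribute. The effect of one job depends on how it packs with the others, so counting work does not help.

**A formula for every load:** We sum over the sets of long jobs that can hold servers together. Each term is an explicit one-dimensional integral. Packing enters only through the saturated throughputs of the smaller clusters. The sum bounds mean waiting time from above for every workload. Under a regularity condition, it also bounds it from below. Both constants depend only on $k$ and the parameter $\delta$ of that condition (Theorem 4.1).

**Limitations:** Our constants grow rapidly with $k$ and $1/\delta$, so the formula gives an order of magnitude. It does not recover the exact heavy-traffic constant of [1].

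**Proof structure:** For the upper bound, we build a schedule that gives long jobs their own servers, and show that FCFS does at least as well. For the lower bound, we apply a drift argument to the smaller cluster. Both proofs use a version of the relative completions function of [1].

The remaining sections are:

- Section 2: prior work.
- Section 3: the model and the ingredients of the formula.
- Section 4: the results, with an example.
- Sections 5 and 6: the upper and lower bounds. Supporting lemmas are proved in the appendices.

## 2. Prior work

### 2.1 Multiserver-job model

Exact results exist for two servers with exponential durations [7]. The closest MSJ work is the heavy-traffic analysis [1]. Grosof and Ayhan [9] study how its constant scales when jobs need one server or all of them. Hong and Wang [12] obtain sharp orders for waiting time in a many-server limit with exponential durations. Baccelli, Olliaro, Ajmone Marsan and Marin [4] allow general durations. They prove monotonicity, identify the stability threshold, and give sufficient conditions for finite moments. We use their recursion.

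### 2.2 Saturated system

Baccelli and Foss [2] proved the saturation rule for stability. Saturated throughput is explicit in some product-form cases [15], and can be estimated in general [4]. We treat it as an input. Bounding a monotone queue by serving blocks of jobs one after another is also an idea of Baccelli and Foss [2, 3].

### 2.3 One server per job

The role of spare servers was identified by Scheller-Wolf and Sigman [16] and Scheller-Wolf and Vesilo [17]. At noninteger offered load, Foss and Korshunov [8] give a necessary and sufficient moment condition, along with two-sided tail bounds. Blanchet and Murthy [5] treat two servers at offered load exactly one, with regularly varying durations. There, one long job combines with fluctuations of the other jobs. The two kinds of terms in our formula reflect the mechanisms in [8] and [5]. Sets of long flows play a similar role in fluid queues [19].

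These papers emphasize moments and tails at a fixed distribution and load. We seek bounds uniform in both. Classical M/G/$k$ approximations such as [6] carry no such guarantee, and none based on two moments can be accurate for all distributions [10]. The bounds of [11, 13] are uniform in $k$, but are upper bounds only. To our knowledge, Corollary 4.2 is new even for $k=2$.

## 3. Model

### 3.1 Multiserver-job model

There are $k$ servers, and jobs arrive as a Poisson process of rate $\lambda$. Jobs have i.i.d. pairs $(N,S)$ of server need $N\in\{1,\dots,k\}$ and duration $S>0$, with $\mathbb E[S]<\infty$. Need and duration may be dependent. Let $\mathcal N$ be the support of $N$, with largest element $n_{\max}$. A job starts once all earlier jobs have started and $N$ servers are free.

Tag a job arriving at time $0$, in a system started empty at time $-t$. Its wait increases with $t$, and the limit $W$ is the stationary waiting time [4]. Thus $\mathbb E[T]=\mathbb E[W]+\mathbb E[S]$. Let $\hat W$ be the wait when the tagged job has need $n_{\max}$. Then
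$$\mathbb P(N=n_{\max})\,\mathbb E[\hat W]\le \mathbb E[W]\le \mathbb E[\hat W].\tag{1}$$

### 3.2 Saturated subsystems

For $n_{\max}\le j\le k$, release $i$ jobs at time $0$ to $j$ empty servers. The *makespan* $Z_i$ is the time at which all have finished. Since $\mathbb E[Z_i]$ is subadditive, $\gamma_j=\lim \mathbb E[Z_i]/i$ exists. The saturated throughput is $\lambda_j^*=1/\gamma_j$. For $j<n_{\max}$, set $\lambda_j^*=0$.

Let $\rho_j=\lambda/\lambda_j^*\in(0,\infty]$. The stability threshold is $\lambda_k^*$ [2, 4], and we assume $\rho_k<1$. Since $\mathbb E[S]/k\le\gamma_j\le\mathbb E[S]$,
$$\rho_j\le\lambda\mathbb E[S]<k\qquad(n_{\max}\le j\le k).\tag{2}$$

### 3.3 Pin sets and regularity

Informally, a *pin* is a job that holds its servers for a long time. Formally, a *pin set* $B$ is a multiset of elements of $\mathcal N$, possibly empty, whose total need $|B|$ is at most $k$. Define
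$$g_n(t)=\lambda\mathbb E[(S-t)^+;N=n],\qquad G_B(t)=\prod_{n\in B}g_n(t),\qquad \varepsilon_B=1-\rho_{k-|B|}.$$
With infinitely many servers, $g_n(t)$ would be the mean number of need-$n$ jobs that have been in service for longer than $t$.

Fix $\delta\in(0,1/4]$. We call $B$ *overloaded* if $\varepsilon_B<-\delta$, and *critical* if $|\varepsilon_B|\le\delta$. We call $B$ *blocking* if $k-|B|<n_{\max}$. Blocking sets are overloaded.

**Definition 3.1.** The system is *$\delta$-regular* if:

1. $\mathbb P(N=n_{\max})\ge\delta$, and
2. whenever $|1-\rho_j|\le\delta$, we have $\rho_{j-n}\ge1+2\delta$ for all $n\in\mathcal N$.

The second condition says that one more pin clearly overloads a nearly critical subsystem.

**Lemma 3.1.** If $n\in\mathcal N$ and $n_{\max}\le j\le k$, then $\lambda^*_{j-n}<\lambda^*_j$. Hence each workload has a $\delta>0$ for which it is $\delta$-regular at every $\lambda$, and any smaller $\delta$ also works.

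The lemmas of this section are proved in Appendix A.

### 3.4 Backlog function

Let $g=\sum_n g_n$, $I(u)=\int_0^u g$, and $K(u)=I(u)/u$. The function $K$ is a truncated-moment function of the kind used by Pruitt [14]. It is continuous, nonincreasing and at most $k$, and it tends to $0$. Directly from the definitions,
$$u\,g(u)\le I(u),\qquad \tfrac12\lambda\mathbb E[(S\wedge u)^2]\le I(u)\le\lambda\mathbb E[S(S\wedge u)].\tag{3}$$

Let $q(t)$ be the unique positive solution of $q=tK(q)$. For $|\varepsilon|\le1$, define
$$m_\varepsilon(t)=\begin{cases}q(t)+|\varepsilon|t,&\varepsilon\le0,\\ \min\{q(t),\,I(\varepsilon t)/\varepsilon\},&\varepsilon>0.\end{cases}\tag{4}$$
This function represents the backlog built over time $t$ at load $1-\varepsilon$. Equivalently, $m_\varepsilon(t)=\varepsilon^-t+tK(z)$ with $z=\max\{q(t),\varepsilon t\}$.

The function $q$ is nondecreasing, and $q(t)/t=K(q(t))$ is nonincreasing. Since $q^2=tI(q)$, we also have $q(2t)\ge\sqrt2\,q(t)$. Likewise $m_\varepsilon$ is continuous and nondecreasing, and $m_\varepsilon(t)/t$ is nonincreasing. Since $z\le kt$,
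$$I(t)/k\le m_\varepsilon(t)\le(k+1)t.\tag{5}$$

### 3.5 Schedules

A *schedule* for a finite list of jobs on $j$ servers is a nondecreasing sequence of start times $b_i$ under which the jobs in service never need more than $j$ servers. Job $i$ is in service during $[b_i,b_i+S_i)$.

**Lemma 3.2.** Let $b$ be a schedule.

(a) If $b$ respects the arrival times, FCFS starts every job no later than $b$ does. Hence deleting jobs, shortening them, releasing them earlier, or adding servers never delays an FCFS start.

(b) If $d_{i+1}-d_i\ge e_i\ge0$, then $b+d$ is a schedule for the durations $S_i+e_i$.

(c) Suppose job $i$ arrives $a_i$ time units before the last job. Whether or not $b$ respects the arrival times, the FCFS wait of the last job is at most $\max_i(b_{\rm last}-b_i-a_i)$.

The *overhang* of a schedule is its last finishing time minus its last start time.

**Lemma 3.3.** Serve any fixed number of i.i.d. jobs by FCFS, with any arrival times. For $\tau>0$ and $u\ge2\tau$,
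$$\mathbb P(\text{overhang}>u)\le k\,\mathbb E[(S-u+2\tau)^+]\big/\mathbb E[S\wedge\tau].$$

### 3.6 Relative makespan

Describe $j$ servers by the sorted vector $x$ of times at which they become available to the next job. A job $(n,s)$ starts at time $x_n$. The new state $F_{n,s}x$ is obtained by replacing $x_1,\dots,x_n$ with $x_n+s$ and sorting [4]. This map is monotone and commutes with adding a constant.

Let $\rho_j^y$ be the value of $\rho_j$ when durations are truncated to $S\wedge y$. Lemma 3.2(a,b) gives
$$\rho_j-g(y)\le\rho_j^y\le\rho_j.\tag{6}$$

The following function plays the role of relative completions in [1], measured in units of time.

**Lemma 3.4.** Let $n_{\max}\le j\le k$ and $y>0$. There is a nondecreasing function $h$ with $h(x+c)=h(x)+c$ and $x_1\le h(x)\le x_j$, such that for all $x$,
$$\lambda\,\mathbb E[h(F_{N,S\wedge y}\,x)-h(x)]=\rho_j^y.\tag{7}$$
Let $x(s)$ be the state obtained by releasing at time $0$ all the truncated jobs that arrive in $[0,s]$. Then $M(s)=h(x(s))-\rho_j^ys$ is a martingale. With $M_t^*=\sup_{s\le t}|M(s)|$ and an absolute constant $C$,
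$$\mathbb E[M(t)^2]\le8tI(y),\qquad \mathbb E[(M_t^*)^4]\le C\big(t^2I(y)^2+t\lambda\mathbb E[(S\wedge y)^4]\big).\tag{8}$$

### 3.7 Constants

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and $\delta$. We write $a\asymp b$ when $cb\le a\le Cb$. Set
$$\eta=\frac{\delta}{8k},\qquad\theta=\frac{\delta}{16(k+1)},\qquad\tau_0=\inf\{u\ge0:g(u)\le\eta\}.$$
For each $n\in\mathcal N$, the set of $\lfloor k/n\rfloor$ copies of $n$ is blocking, and $g_n\le k$. Therefore
$$\eta^{k+1}\tau_0\le\int_0^\infty g^{k+1}\,dt\le C\sum_{B\text{ blocking}}\int_0^\infty G_B\,dt.\tag{9}$$

## 4. Results

Our formula is
$$\Phi=\sum_{B\text{ overloaded}}\int_0^\infty G_B(t)\,dt\;+\sum_{B\text{ critical}}\int_0^\infty G_B(t)\,dm_{\varepsilon_B}(t).$$

**Theorem 4.1 (Mean waiting time at every load).** Fix $k$ and $\delta\in(0,1/4]$. There is a constant $C=C(k,\delta)$ such that every $k$-server MSJ FCFS system with Poisson arrivals, $\mathbb E[S]<\infty$ and $\lambda<\lambda_k^*$ satisfies
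$$\mathbb E[W]\le C\,\Phi.$$
If the system is $\delta$-regular, then also
$$\mathbb E[W]\ge\Phi/C.$$
Both sides may be infinite.

To read the formula, think of $G_B(t)$ as the chance that the pins in $B$ have all been in service for time $t$. During that time the backlog grows like $t$ if $B$ is overloaded, and like $m_{\varepsilon_B}(t)$ if $B$ is critical.

In heavy traffic the empty set is critical, and its term is $\lambda\mathbb E[S^2]/(2(1-\rho_k))$. So for a phase-type workload that is $\delta$-regular at all loads, the constant of [1] satisfies $1+\Delta\asymp(\lambda_k^*)^2\mathbb E[S^2]$.

The following corollaries, proved in Appendix D, need no regularity assumption.

**Corollary 4.2 (M/G/$k$).** Suppose $N=1$ and $R=\lambda\mathbb E[S]<k$. Let $j$ be an element of $\{1,\dots,k\}$ nearest to $R$. Let $X$ be the minimum of $k-j$ independent copies of the stationary excess of $S$, with $X=\infty$ if $j=k$. Then
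$$\mathbb E[W]\asymp R^{k-j}\,\mathbb E\big[m_{1-R/j}(X)\big],$$
with constants depending only on $k$.

**Corollary 4.3 (Finite mean).** For any workload with $\mathbb E[S]<\infty$ and any $\lambda<\lambda_k^*$, mean response time is finite if and only if both of the following hold:

- $\int_0^\infty G_B\,dt<\infty$ for every pin set $B$ with $\lambda^*_{k-|B|}<\lambda$.
- $\int_0^\infty G_B\,dq<\infty$ for every pin set $B$ with $\lambda^*_{k-|B|}=\lambda$.

With power-law durations, the mean has its own threshold, strictly below the stability threshold.

**Corollary 4.4 (Power-law durations).** Suppose $\mathbb P(S>t\mid N=n)=\Theta(t^{-\alpha})$ for all $n\in\mathcal N$, where $1<\alpha<2$. Put
$$d=\Big\lfloor\frac1{\alpha-1}\Big\rfloor,\qquad\Lambda=\lambda^*_{k-dn_{\max}},\qquad\kappa=\frac1{\alpha-1}-d\alpha.$$
Then $\mathbb E[W]$ is finite for $\lambda<\Lambda$ and infinite for $\Lambda<\lambda<\lambda_k^*$. If $\Lambda>0$, then as $\varepsilon=1-\lambda/\Lambda\downarrow0$,
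$$\mathbb E[W]=\begin{cases}\Theta(\varepsilon^{-\kappa}),&\kappa>0,\\ \Theta(\log(1/\varepsilon)),&\kappa=0,\\ \Theta(1),&\kappa<0.\end{cases}$$
The constants here depend on the workload.

### 4.1 Example for demonstration

Let $k=4$ and $\mathcal N=\{1,2\}$, so that $0<\lambda_2^*<\lambda_3^*<\lambda_4^*$. Suppose the system is $\delta$-regular, and that neither $\rho_2$ nor $\rho_3$ is within $\delta$ of $1$. Theorem 4.1 gives:

| Arrival rate | Minimal overloaded sets | Order of $\mathbb E[W]$ |
|---|---|---|
| $\lambda<\lambda_2^*$ | $\{2,2\},\{1,2\},\{1,1,1\}$ | $\int(g_2^2+g_1g_2+g_1^3)\,dt$ |
| $\lambda_2^*<\lambda<\lambda_3^*$ | $\{2\},\{1,1\}$ | $\int(g_2+g_1^2)\,dt$ |
| $\lambda_3^*<\lambda<\lambda_4^*$ | $\{1\},\{2\}$ | $\lambda\mathbb E[S^2]/(1-\rho_4)$ |

The second moment of the two-server jobs starts to matter at $\lambda_2^*$. That of the one-server jobs starts to matter only at $\lambda_3^*$.

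If both classes have tail index $\alpha=8/5$, Corollary 4.4 shows that $\mathbb E[W]$ diverges like $(\lambda_2^*-\lambda)^{-1/15}$. The system nevertheless remains stable up to $\lambda_4^*$.

## 5. Upper bound proofs

Fix $\tau>\tau_0$ and let $t_\ell=2^\ell\tau$ for $\ell\ge0$. A job that arrived at time $-a$ has *age* $a$. *Block* $\ell$ consists of the ages in $(t_\ell,2t_\ell]$.

Call a job *long* if $S>\theta a$, and *short* otherwise. The long and short jobs form independent Poisson processes. The number $J$ of long jobs has mean $\lambda\mathbb E[S]/\theta\le k/\theta$.

Add an independent copy of the long jobs, called *ghosts*. The short jobs and ghosts together form an ordinary arrival process, independent of the long jobs. For $j$ servers and truncation level $y$, let $M$ be the martingale of Lemma 3.4 driven by the short jobs and ghosts of block $\ell$. Let $P$ be the sum of $(S-y)^+$ over the short jobs of that block. Define
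$$\xi_\ell(j,y)=2y+2M^*_{t_\ell}+P.$$
This quantity will bound how far a block's schedule falls behind its mean rate.

**Lemma 5.1.** For each $\ell$ and each $\varepsilon\in[-\delta,1]$, there are numbers $y_\ell(\varepsilon)$ and $f_\ell(\varepsilon)$ such that, for all $n_{\max}\le j\le k$,
$$\mathbb E\big[(\xi_\ell(j,y_\ell(\varepsilon))-\varepsilon^+t_\ell/2)^+\big]+\varepsilon^-t_\ell\le f_\ell(\varepsilon).$$
Moreover:

(a) For $\varepsilon>\delta$, the value $f_\ell(\varepsilon)$ does not depend on $\varepsilon$, and $\sum_\ell f_\ell(\varepsilon)\le C(\tau+\int g^{k+1})$.

(b) For $|\varepsilon|\le\delta$ and $t\in(0,\infty]$, we have $\sum_{\ell:\,t_\ell\le t}f_\ell(\varepsilon)\le Cm_\varepsilon(t)$.

The proof is in Appendix B.

**Proof of the upper bound in Theorem 4.1.**

*Choosing the pins.* Let $X_B$ be the supremum of the $x\ge0$ for which the needs of the long jobs with $S>\theta x$ contain $B$. Set $X_B=0$ if there is no such $x$. Note that $X_\emptyset=\infty$.

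The mean number of long need-$n$ jobs with $S>\theta x$ is
$$\theta^{-1}\lambda\mathbb E[S;S>\theta x,N=n]\le2\theta^{-1}g_n(\theta x/2).$$
Bound the indicator of $\{X_B>x\}$ by the number of tuples of such jobs matching $B$. The Mecke formula for Poisson processes then gives
$$\mathbb E[(1+J);X_B>x]\le C\,G_B(\theta x/2).\tag{10}$$
Let $Y$ be the largest $X_B$ over overloaded $B$. By (10), $\mathbb E[(1+J)Y]\le C\Phi$.

Take as pins the long jobs with $S>\theta Y$. Their needs contain no overloaded set, since that set would have $X_B>Y$. Adding the pins one at a time, we see that at least $n_{\max}$ servers remain at every stage. So the pins form a pin set that is not overloaded.

Let $\ell_0$ be the least $\ell$ with $t_\ell\ge Y$, so $t_{\ell_0}\le\tau+2Y$. In blocks $\ell\ge\ell_0$, every long job is a pin. For these blocks, let $j_\ell$ be $k$ minus the total need of the pins older than $t_\ell$, and put $\varepsilon_\ell=1-\rho_{j_\ell}$. Then $\varepsilon_\ell$ is nondecreasing in $\ell$ and lies in $[-\delta,1]$. Put $e_\ell=\varepsilon_{\ell-1}$ for $\ell>\ell_0$, and $e_{\ell_0}=\varepsilon_{\ell_0}$. All these quantities are determined by the long jobs.

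*Building a schedule.* Start from an arbitrarily old block, and serve the blocks one after another. In block $\ell\ge\ell_0$, use $y=y_\ell(e_\ell)$ and proceed as follows.

1. Truncate the short jobs and ghosts at $y$. Release them all together to $j_\ell$ empty servers, under FCFS.
2. After each short job, delay all later starts by $(S-y)^+$. By Lemma 3.2(b), the short jobs may now have their full durations.
3. Start each pin together with the job preceding it, or at the beginning of the block if there is none. Then delete the ghosts.

Give the block a length equal to its truncated makespan plus $P$. During the block, the non-pins use at most $j_\ell$ servers and the pins started so far use at most $k-j_\ell$. So the schedule is feasible.

Finally, run the non-pins of age at most $t_{\ell_0}$ one at a time, placing pins as in step 3. Then start the tagged job. This last stage takes a time $U$ with
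$$\mathbb E[U]\le k\,\mathbb E[t_{\ell_0}]+\theta\,\mathbb E[JY]\le C(\tau+\Phi).$$

*Bounding the wait.* Write $\xi_\ell=\xi_\ell(j_\ell,y_\ell(e_\ell))$. Consider a job of age $a$ in block $\ell$, and let $s=2t_\ell-a$. Before the delays of step 2, it starts no earlier than $h(x(s))-y$. The truncated makespan is at most $h(x(t_\ell))+y$. By (6), the time from this job's start to the end of its block is therefore at most
$$(1-\varepsilon_\ell)(a-t_\ell)+\xi_\ell.$$
Similarly, the whole of block $i$ lasts at most $(1-\varepsilon_i)t_i+\xi_i$.

Since $t_\ell=t_{\ell_0}+\sum_{i=\ell_0}^{\ell-1}t_i$, this job's term in Lemma 3.2(c) is at most
$$U+\sum_{i=\ell_0}^{\ell}(\xi_i+\varepsilon_i^-t_i)-\Big(t_{\ell_0}+\sum_{i=\ell_0}^{\ell-1}\varepsilon_i^+t_i\Big).$$
The last bracket is at least $\sum_{i=\ell_0}^{\ell}e_i^+t_i/2$, and $\varepsilon_i^-\le e_i^-$. A job in the last stage contributes at most $U$. Hence, whichever block we started from,
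$$\hat W\le U+\sum_{\ell\ge\ell_0}\Big[(\xi_\ell-e_\ell^+t_\ell/2)^++e_\ell^-t_\ell\Big].$$

*Taking expectations.* Condition on the long jobs and apply Lemma 5.1. By (9), the blocks with $e_\ell>\delta$ contribute at most $C(\tau+\Phi)$.

In any other block, $e_\ell=\varepsilon_B$ for a critical set $B$ formed by pins older than $t_\ell/2$. These pins have $S>\theta t_\ell/2$, so $t_\ell\le2X_B$. Such blocks therefore contribute at most
$$C\sum_{B\text{ critical}}\mathbb E[m_{\varepsilon_B}(2X_B)]\le C\sum_{B\text{ critical}}\mathbb E[m_{\varepsilon_B}(\theta X_B/2)]\le C\Phi.$$
The first inequality uses that $m_\varepsilon(t)/t$ is nonincreasing, and the second uses (10).

Thus $\mathbb E[\hat W]\le C(\tau+\Phi)$. Let $\tau\downarrow\tau_0$, and apply (9) and (1). ∎

## 6. Lower bound proofs

Assume $\delta$-regularity, and put $\tau=\tau_0$. Let $V_j(t)$ be the wait of a need-$n_{\max}$ job arriving at time $t$ to a $j$-server system that was empty at time $0$.

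**Lemma 6.1.** Let $n_{\max}\le j\le k$, $\varepsilon=1-\rho_j$ and $t>0$.

(a) If $\varepsilon<-\delta$, then $t\le C\big(\mathbb E[V_j(t)\wedge t]+\tau\big)$.

(b) If $|\varepsilon|\le\delta$, then $m_\varepsilon(t)\le C\big(\mathbb E[V_j(t)\wedge t]+\tau+I(t)\big)$.

The proof is in Appendix C.

**Proof of the lower bound in Theorem 4.1.** Call a job of age $a$ *persistent* if $S>2a$. For a nonempty pin set $B$, let $-A_B$ be the first time at which the needs of the persistent jobs that have arrived contain $B$. Set $A_B=0$ if this does not happen before time $0$.

The numbers of persistent need-$n$ jobs older than $t$ are independent Poisson variables with means $g_n(2t)/2\le k$. Hence
$$c\,G_B(2t)\le\mathbb P(A_B>t)\le G_B(2t).\tag{11}$$

Delete every job that arrived by time $-A_B$, except for persistent jobs forming $B$. This cannot increase the tagged job's wait. The retained persistent jobs start on arrival, and stay in service past time $A_B$.

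*Blocking sets.* Here $\hat W\ge A_B$, so (11) gives $\int G_B\,dt\le C\,\mathbb E[\hat W]$. By (9), it follows that $\tau\le C\,\mathbb E[\hat W]$.

*Other overloaded sets.* Let $B$ be any nonempty set that is not blocking, and put $j=k-|B|$. Since $-A_B$ is a stopping time, the later arrivals form a fresh Poisson process. If the tagged job starts before time $A_B$, then it and these arrivals follow a schedule on $j$ servers. By Lemma 3.2(a),
$$\mathbb E[\hat W]\ge\mathbb E[V_j(A_B)\wedge A_B],\tag{12}$$
where $V_j$ is independent of $A_B$. If $B$ is overloaded, Lemma 6.1(a) and (11) now give $\int G_B\,dt\le C\,\mathbb E[\hat W]$.

*Critical sets.* Lemma 6.1(b) and (12) give
$$\mathbb E[m_{\varepsilon_B}(A_B)]\le C\big(\mathbb E[\hat W]+\mathbb E[I(A_B)]\big).$$
By (11), the left side is at least $\frac12\mathbb E[m_{\varepsilon_B}(2A_B)]\ge c\int G_B\,dm_{\varepsilon_B}$. Also by (11),
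$$\mathbb E[I(A_B)]=\int_0^\infty g(t)\,\mathbb P(A_B>t)\,dt\le\sum_{n\in\mathcal N}\int_0^\infty G_{B+n}\,dt,$$
where $B+n$ is $B$ with one more pin of need $n$. By regularity, each $B+n$ is an overloaded pin set. So this sum is at most $C\,\mathbb E[\hat W]$.

If the empty set is critical, use the same argument with a constant $t$ in place of $A_B$, and let $t\to\infty$.

The number of pin sets is bounded in terms of $k$. Hence $\Phi\le C\,\mathbb E[\hat W]$, and (1) completes the proof. ∎

## 7. Conclusion

For $\delta$-regular MSJ FCFS systems with Poisson arrivals, the saturated throughputs $\lambda_1^*,\dots,\lambda_k^*$ and the duration tails determine mean waiting time at every load, up to a factor $C(k,\delta)$. For every workload, they determine exactly when the mean is finite.

Two questions remain open. One is how far the dependence on $k$ can be reduced. The other is how to refine $\Phi$ when several thresholds nearly coincide, so that regularity is no longer needed.

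## Appendix A. Schedule and saturated-system lemmas

Write $\sigma_i$ for the FCFS start time of job $i$.

**Proof of Lemma 3.2.** (a) Suppose the claim holds for the jobs before $i$. At time $b_i$, all of them have started under FCFS. Any that is still in service under FCFS is also in service under $b$. So job $i$ fits by time $b_i$.

(b) At a given time, let $p$ be the last job started under $b+d$. If a job $i<p$ is still in service, then
$$b_i+d_i+S_i+e_i>b_p+d_p\ge b_p+d_i+e_i.$$
So every job now in service was in service at time $b_p$ under $b$.

(c) Let $r_i$ be the arrival times, and put $d_p=\max_{i\le p}(r_i-b_i)$. By (b), $b+d$ is a schedule, and it respects the arrival times. Apply (a). ∎

**Proof of Lemma 3.3.** If the overhang exceeds $u$, some job $i$ has $\sigma_{\rm last}-\sigma_i<S_i-u$. Each later job receives its first $S\wedge\tau$ units of service within $[\sigma_i,\sigma_{\rm last}+\tau]$. Hence
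$$\sum_{p>i}(S_p\wedge\tau)<k(S_i-u+\tau).$$
By Wald's identity, the expected number of partial sums of i.i.d. copies of $S\wedge\tau$ below a level $w>0$, counting the empty sum, is at most $(w+\tau)/\mathbb E[S\wedge\tau]$. A union bound over $i$ gives the result. ∎

**Proof of Lemma 3.1.** We may assume $j-n\ge n_{\max}$, so $a=\lfloor j/n\rfloor\ge2$. Choose $s$ with $\mathbb P(N=n,\ s/2\le S\le s)>0$. Consider saturated FCFS on $j-n$ servers. By Lemma 3.3, there is a $u$ such that the first $i$ jobs have overhang at most $u$ with probability at least $1/2$, for every $i$.

Suppose this happens, and that the next $L$ jobs all have need $n$ and durations in $[s/2,s]$. Let $Q\ge Ls/2$ be their total duration. At most $a-1$ of them run at once, so
$$\sigma_{i+L}-\sigma_i\ge Q/(a-1)-s.$$
On $j$ servers, we can instead wait until $\sigma_i+u$ and finish these $L$ jobs within a further $Q/a+s$. We then resume the old schedule, shifted so that $\sigma_{i+L}$ falls at the end of this run. For large $L$, this saves at least one unit of time.

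Make this change at every multiple $i$ of $L$ where it is available. The expected saving is linear in the number of jobs. By Lemma 3.2(a), $\gamma_j<\gamma_{j-n}$.

Finally, the finitely many ratios $\lambda_j^*/\lambda^*_{j-n}$ are all at least some $r>1$. Any $\delta\le\min\{1/4,\mathbb P(N=n_{\max})\}$ with $(1-\delta)r\ge1+2\delta$ gives regularity at every $\lambda$. ∎

**Proof of Lemma 3.4.** All durations in this proof are truncated at $y$. Let $u_i(x)$ be the expected largest coordinate after $i$ jobs, starting from $x$. Put
$$h_p(x)=\frac1p\sum_{i=0}^{p-1}\big(u_i(x)-u_i(0)\big).$$
Each $h_p$ is monotone, commutes with adding constants, and vanishes at $0$. It is therefore $1$-Lipschitz in the supremum norm. So a subsequence converges locally uniformly to some $h$ with the same properties, which imply $x_1\le h(x)\le x_j$. Moreover,
$$\mathbb E[h_p(F_{N,S}\,x)]-h_p(x)=\frac{u_p(x)-u_0(x)}p\longrightarrow\frac{\rho_j^y}{\lambda}.$$
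This proves (7), and hence the martingale property.

Since $x\le F_{n,s}x\le x+(x_n-x_1+s)$, the jump of $M$ at job $i$ lies in $[0,\sigma_i-\sigma_{i-1}+S_i]$, where $\sigma_0=0$. If $\sigma_i>\sigma_{i-1}$, then $\sigma_i$ is the finishing time of an earlier job, whose duration is at least $\sigma_i-\sigma_{i-1}$. Different such $i$ correspond to different earlier jobs. Therefore $\sum(\sigma_i-\sigma_{i-1})^2\le\sum S_i^2$, and the quadratic variation satisfies $[M]_t\le4\sum S_i^2$.

Now use $\mathbb E[M(t)^2]=\mathbb E[[M]_t]$ and the Burkholder–Davis–Gundy inequality $\mathbb E[(M_t^*)^4]\le C\,\mathbb E[[M]_t^2]$. The first two moments of the compound Poisson sum $\sum S_i^2$, together with (3), give (8). ∎

## Appendix B. Proof of Lemma 5.1

Write $t=t_\ell$ when bounding a single block. We use the inequality $(a-b)^+\le a^4/b^3$ for $a\ge0$ and $b>0$.

**(a)** Take $y=\tau$. Then
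$$(\xi_\ell-\delta t/2)^+\le(2\tau-\delta t/8)^++(2M_t^*-\delta t/8)^++(P-\delta t/4)^+.$$
The first terms sum over $\ell$ to at most $C\tau$. By (8), $\mathbb E[(M_t^*)^4]\le Ct^2\tau^2$. So the second term has mean at most $C\tau^2/t$, and these also sum to at most $C\tau$.

The variable $P$ is compound Poisson. Its jumps are at most $\beta=2\theta t$, its mean is at most $\eta t\le\delta t/8$, and its variance is at most $v=2t^2K(t)$. Bennett's inequality gives
$$\mathbb P(P>\mathbb E[P]+u)\le\big(ev/(\beta u)\big)^{u/\beta}.$$
For $u\ge\delta t/8=(k+1)\beta$, the base is at most $C_0K(t)$, for a constant $C_0=C_0(k,\delta)$. If $C_0K(t)\le1/2$, integrating over $u$ gives
$$\mathbb E[(P-\delta t/4)^+]\le CtK(t)^{k+1}.$$
Otherwise the same bound holds because $\mathbb E[P]\le t$. Finally,
$$\sum_\ell t_\ell K(t_\ell)^{k+1}\le2\int_0^\infty K^{k+1}\le C\int_0^\infty g^{k+1},$$
by Hardy's inequality $\int K^p\le(p/(p-1))^p\int g^p$.

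**(b)** First consider blocks with $\varepsilon t\le q(t)$, and take $y=q(t)$. Then $tI(y)=y^2$. By (3) and (8), $\mathbb E[P]\le tg(y)\le y$ and $\mathbb E[(M_t^*)^4]\le Cy^4$. So we may take $f_\ell=Cq(t)+\varepsilon^-t$. These terms grow geometrically in $\ell$, and each is at most $Cm_\varepsilon(t_\ell)$. Their sum therefore satisfies the required bound.

In the remaining blocks, $\varepsilon>0$ and $K(\varepsilon t)<\varepsilon$. Take $y=\varepsilon t/8$, so that $K(y)\le8K(\varepsilon t)<8\varepsilon$. Then
$$(\xi_\ell-\varepsilon t/2)^+\le P+2(M_t^*-y)^+.$$
By (8), we may take
$$f_\ell=\frac C\varepsilon\left(y\,g(y)+\frac{I(y)^2}{\varepsilon y}+\frac{\lambda\mathbb E[(S\wedge y)^4]}{y^2}\right).$$

Let $y_1<\dots<y_p$ be the first $p$ levels of this kind. Each is twice the previous one. Then
$$\sum_iy_i\,g(y_i)\le2I(y_p),\qquad\sum_i\frac{(S\wedge y_i)^4}{y_i^2}\le3(S\wedge y_p)^2.$$
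With $y_0=0$, summation by parts gives
$$\sum_i\frac{I(y_i)^2}{y_i}\le2\sum_i\frac{I(y_i)^2-I(y_{i-1})^2}{y_i}\le4\sum_iK(y_i)\big(I(y_i)-I(y_{i-1})\big)\le32\,\varepsilon I(y_p).$$
Using (3), these $p$ blocks contribute at most $CI(y_p)/\varepsilon$. This is at most $Cm_\varepsilon(t_\ell)$, where $\ell$ is the last of them. Since $m_\varepsilon$ is nondecreasing, (b) follows. ∎

## Appendix C. Proof of Lemma 6.1

In both cases, (2) gives $g(0)\ge\rho_j\ge3/4$. Hence $\tau>0$, $g(\tau)=\eta$, and
$$\lambda\tau\ge\lambda\mathbb E[S\wedge\tau]\ge1/2.$$

### C.1 Overloaded subsystems

Take the jobs arriving in an interval of length $u$, possibly truncated at a level of at least $\tau$. Release them all at time $0$ to $j'$ servers. Let $\sigma(u)$ be the last start time. Set it to $0$ if there are no jobs, and to $\infty$ if some job needs more than $j'$ servers.

If $1\le r\le2$ and $\rho_{j'}\ge r+\eta$, then
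$$\mathbb E[\sigma(u)\wedge ru]\ge ru-C(\tau+\sqrt{\tau u}).\tag{13}$$
For $j'<n_{\max}$, the shortfall is at most $ru\,e^{-\delta\lambda u}\le2/(\delta\lambda)\le C\tau$. Otherwise, truncate at $\tau$. Lemma 3.4 and (6) give $\sigma(u)\ge h(x(u))-\tau\ge ru-|M(u)|-\tau$, and (8) completes the proof of (13).

For part (a), take $j'=j$, $u=t$ and $r=1+\delta/2$. Since $V_j(t)\ge\sigma(t)-t$,
$$\mathbb E[V_j(t)\wedge t]\ge\delta t/2-C(\tau+\sqrt{\tau t})\ge\delta t/4-C\tau.$$

### C.2 Critical subsystems

By (5), we may assume that $t/\tau$ exceeds any given constant. In particular $K(t)\le\eta+k\tau/t\le1$. Thus $z=\max\{q(t),\varepsilon t\}$ satisfies
$$z\le t,\qquad tg(t)\le tK(z)\le z.$$

Truncate durations to $\tilde S=S\wedge t$, and let $h$ be given by Lemma 3.4 with $y=t$. Consider the truncated $j$-server system, with its actual arrival times, started empty. Let $w(s)$ be the sorted vector of remaining times until the servers become available, and put $H(s)=h(w(s))$. Then $V_j(t)\ge w_1(t)$. Also, $H(s)$ is stochastically increasing in $s$, by monotonicity of the recursion.

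Between arrivals, $H$ falls at rate at most $1$. At arrivals it has nonnegative jumps, whose mean is given by (7). With (6), this gives
$$\mathbb E[H(s+u)-H(s)\mid\text{past}]\ge-(\varepsilon+g(t))\,u.\tag{14}$$
Lemma 3.3 gives, at each time $s$,
$$\mathbb P(w_j-w_1>3\tau)\le2k\eta\le\tfrac14,\qquad\mathbb E[w_j-w_1]\le2\tau+2kI(t).\tag{15}$$

**Step 1: A long job causes a proportionally large jump.** We claim that there is a constant $L=L(k,\delta)\ge16/\delta$ with the following property. If $x_j-x_1\le3\tau$, $n\in\mathcal N$ and $L\tau\le s\le t$, then
$$h(F_{n,s}x)-h(x)\ge\delta s/8.\tag{16}$$

By monotonicity, the left side is at least $h(x')-3\tau$, where $x'=F_{n,s}0$. Put $r=1+3\delta/2$ and $u=s/r$. Starting from $x'$, release at time $0$ the truncated jobs arriving in an interval of length $u$. By (7), the resulting state has mean $h$-value at most $h(x')+(1+\delta)u$.

Its $h$-value is at least the last start time. Only $j-n$ servers are available before time $s$, so that start time is at least $s\wedge\sigma(u)$, with $j'=j-n$. Regularity gives $\rho_{j-n}\ge r+\eta$. By (13),
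$$h(x')\ge s-(1+\delta)s/r-C(\tau+\sqrt{\tau s})\ge\delta s/4-C(\tau+\sqrt{\tau s}).$$
This proves (16) for large $L$. From now on assume $t>L\tau$.

**Step 2: A drift inequality.** We will show that
$$tK(z)\le C\big(\mathbb E[H(t)]+\tau+tg(t)\big).\tag{17}$$
Because $tK(z)\le z$, this is immediate if $z<2\tau$ or if $\mathbb P(H(t)>z/2)>1/4$. Assume neither holds.

Let $\varphi(u)=u^2$ for $0\le u\le z$, and $\varphi(u)=2zu-z^2$ for $u>z$. Put $p=\lfloor t/\tau\rfloor$ and $H_i=H(i\tau)$. For $0\le i<p$, define
$$\Gamma_i=\varphi(H_{i+1})-\varphi(H_i)-\varphi'(H_i)(H_{i+1}-H_i)\ge0.$$
We have $\varphi(u)\le2zu$, $0\le\varphi'(u)\le2u$ and $\varepsilon+g(t)\le2z/t$. Summing over $i$ and using (14),
$$\sum_{i<p}\mathbb E[\Gamma_i]\le6z\,\mathbb E[H(t)].\tag{18}$$

Let $\psi(u)=u\min\{u,z/2\}$, which is superadditive. On the event $\{H_i\le z/2\}$,
$$\Gamma_i\ge\psi\big((H_{i+1}-H_i)^+\big).$$
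By (15), at each time in the window $[i\tau,(i+1)\tau]$, the two conditions $H_i\le z/2$ and $w_j-w_1\le3\tau$ hold together with probability at least $1/2$.

**Step 3: The gain from long jobs.** Consider the arrivals in the window that have $S>L\tau$ and find both conditions satisfied. If there is at least one, (16) shows that $H_{i+1}-H_i$ is at least the sum of $\delta\tilde S/16$ over these arrivals. Superadditivity and the Poisson compensation formula give
$$\mathbb E[\Gamma_i]\ge c\,\tau\lambda\mathbb E[\tilde S(S\wedge z);S>L\tau]=c\,\tau\big(A-zg(t)\big),\tag{19}$$
where $A=\lambda\mathbb E[S(S\wedge z);S>L\tau]$.

**Step 4: The gain from the other jobs.** By (3), $I(z)\le kL\tau+A$. Since $g(\tau)=\eta$, at least one of the following cases holds.

- *Case 1: $\lambda\mathbb E[S;S>L\tau]\ge\eta/2$.* Then $A\ge\eta\tau/2$, so $I(z)\le CA$.
- *Case 2: $\lambda\mathbb E[S;\tau<S\le L\tau]\ge\eta/2$.* Then with probability at least $c$, independently of the past, the window contains $6k$ jobs longer than $\tau$. Measured from time $i\tau$, the last of them starts no earlier than $w_1(i\tau)+5\tau$. So $H_{i+1}\ge w_1(i\tau)+4\tau$. If both conditions hold at time $i\tau$, then $H_{i+1}-H_i\ge\tau$. Thus $\mathbb E[\Gamma_i]\ge c\tau^2$.

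In either case, (19) yields
$$I(z)\le C\big(\mathbb E[\Gamma_i]/\tau+zg(t)\big).$$
Sum over $i<p$, multiply by $\tau/z$, and use (18) and $p\tau\ge t/2$. This proves (17).

**Step 5: From $H$ to the wait.** By (14), $\varepsilon^-t\le\mathbb E[H(t)]+tg(t)$. Combining this with (17), (15) and (3),
$$m_\varepsilon(t)\le C\big(\mathbb E[w_1(t)]+\tau+I(t)\big).$$

Let $Q$ be the total truncated duration arriving in $[0,t]$. Then $w_1(t)\le Q$, $\mathbb E[Q]\le kt$ and $\operatorname{Var}(Q)\le2tI(t)$. Hence
$$\mathbb E[(Q-2kt)^+]\le\operatorname{Var}(Q)/(kt)\le2I(t).$$
Since $w_1(t)\le2k\,(V_j(t)\wedge t)+(Q-2kt)^+$, part (b) follows. ∎

## Appendix D. Proofs of the corollaries

For bounded nonincreasing $G$, we have $\int G\,dm=G(0)\,\mathbb E[m(X)]$, where $X$ has tail $G/G(0)$. So pointwise comparisons between functions $m$ carry over to these integrals.

**Proof of Corollary 4.2.** Here $\rho_i=R/i$. Take $\delta=1/(4k)$. If $i\ge2$ and $|1-\rho_i|\le\delta$, then $\rho_{i-1}\ge(1-\delta)k/(k-1)\ge1+2\delta$. Also $\rho_0=\infty$. So the system is $\delta$-regular.

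Put $d=k-j$ and $\varepsilon=1-R/j$. The claimed expression equals $\int g^d\,dm_\varepsilon$. Sets of more than $d$ pins are overloaded, and sets of fewer than $d$ pins do not appear in $\Phi$. There are three cases.

- If $|\varepsilon|\le\delta$, then $\Phi\asymp\int g^d\,dm_\varepsilon+\int g^{d+1}\,dt$. The first term dominates, by (5).
- If $\varepsilon<-\delta$, then $\Phi\asymp\int g^d\,dt$ and $m_\varepsilon(t)\asymp t$.
- If $\varepsilon>\delta$, then $\Phi\asymp\int g^d\,dI$ and $m_\varepsilon(t)\asymp I(t)$.

In each case $\Phi\asymp\int g^d\,dm_\varepsilon$. ∎

**Proof of Corollary 4.3.** By Lemma 3.1, choose $\delta$ so that the system is $\delta$-regular and every critical set has $\varepsilon_B=0$. Since $m_0=q$, the two conditions say exactly that $\Phi<\infty$. ∎

**Proof of Corollary 4.4.** A set of $i$ pins has $G_B(t)=\Theta(\min\{1,t^{-i(\alpha-1)}\})$, which is integrable exactly when $i>d$.

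If $\lambda<\Lambda$, every set in Corollary 4.3 has more than $d$ pins. Since $q(t)\le kt$, the mean is finite. If $\lambda>\Lambda$, a set of at most $d$ pins of need $n_{\max}$ violates the first condition of Corollary 4.3.

Now let $\lambda\uparrow\Lambda>0$. By Lemma 3.1, fix a $\delta$ that gives regularity at all loads and for which sets of fewer than $d$ pins do not appear in $\Phi$. Sets of more than $d$ pins contribute $O(1)$. Sets of exactly $d$ pins have $\varepsilon_B\ge\varepsilon$, with equality when all have need $n_{\max}$.

The function $m_\varepsilon$ is nonincreasing in $\varepsilon$, and $I(u)=\Theta(\min\{u,u^{2-\alpha}\})$. Therefore
$$\Phi=\Theta\left(1+\int_1^\infty t^{-d(\alpha-1)-1}\min\{t^{1/\alpha},\ \varepsilon^{1-\alpha}t^{2-\alpha}\}\,dt\right).$$
The two terms in the minimum cross at $t_*=\varepsilon^{-\alpha/(\alpha-1)}$. The integral beyond $t_*$ is $\Theta(\varepsilon^{-\kappa})$, because $(d+1)(\alpha-1)>1$. The integral up to $t_*$ is $\Theta(\varepsilon^{-\kappa})$, $\Theta(\log(1/\varepsilon))$ or $\Theta(1)$, according as $\kappa$ is positive, zero or negative. ∎
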